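# A method of arbitrarily high order for continuous time linear programming problems with smooth Volterra kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider continuous time linear programs with several constraints, a matrix $B(t)$, and a Volterra kernel that need not have finite rank. The data are $C^\infty$ and satisfy Levinson's sign conditions. We assume either that the matrix and kernel are time-invariant, or that the product of all minors of $B(t)$ has only simple zeros. The second condition is generic and places no further restriction on the kernel. For each such problem and each $\theta>0$, we compute piecewise polynomial primal and dual solutions, feasible at every time and with duality gap at most $\varepsilon$, in $O(\varepsilon^{-\theta})$ operations. The constant depends on the problem and on $\theta$. Nothing is assumed about the form of the optimal solutions. An example with polynomial data shows that the conclusion can fail when neither structural condition holds.

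**Keywords** Continuous time linear programming · Volterra kernels · Error bounds · Adaptive discretization

## 1 Introduction

Let $B(t)$ and $K(t,\tau)$ be $p\times q$ matrices, and let $f(t)\in\mathbb R^q$ and $g(t)\in\mathbb R^p$. With the horizon scaled to 1, the problem of this paper is

$$(CLP):\quad \text{maximize}\int_0^1 f\cdot x\,dt\quad\text{subject to}\quad B(t)x(t)\le g(t)+\int_0^tK(t,\tau)x(\tau)\,d\tau,\quad x(t)\ge0 .$$

Its dual is

$$(DCLP):\quad \text{minimize}\int_0^1 g\cdot w\,dt\quad\text{subject to}\quad B(t)^\top w(t)\ge f(t)+\int_t^1K(\tau,t)^\top w(\tau)\,d\tau,\quad w(t)\ge0 .$$

The unknowns are bounded measurable functions, and the constraints are imposed for all $t\in[0,1]$.

The model is due to Bellman [4], and its duality theory to Tyndall [18] and Levinson [12]. Buie and Abrham [5] approximated it by finite linear programs. For one constraint with constant coefficients, Wen, Lur and Wu [20] solved the discretized problems by a recurrence and obtained feasible primal and dual solutions with a computable gap. Such error bounds were later obtained for several constraints [19] and for time-dependent matrices [21]. These methods use step functions and are of first order, even for smooth data. Bampou and Kuhn [3] proved convergence of polynomial and piecewise polynomial approximations; see also [1]. Much more is known for separated problems [7, 15].

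The obstacle to higher order is that smooth data do not give smooth solutions. Switching times are unknown, they can accumulate, and optimal solutions need not be unique. In optimal control, high-order rates have been proved under smoothness and coercivity assumptions on the solution [10]. Chattering has been treated under assumptions on the switching times [6], and experimentally with moving meshes [14].

We show that feasible solutions with a certified gap can nevertheless be computed with *every* algebraic order. Under assumptions (A1)–(A3) below, gap $\varepsilon$ costs $O(\varepsilon^{-\theta})$ operations for each $\theta>0$ (Theorem 3). The assumptions concern only the data. Within Levinson's class they cover constant $B$ with any smooth convolution kernel, and generic smooth $B(t)$ with any smooth kernel. In particular, the problem need not have a finite-dimensional state. The result is asymptotic for a fixed problem. Its constants are large, and we make no claim of practical efficiency.

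There are two main steps. First, a nearly optimal primal–dual pair can change its complementarity pattern substantially in only a few places. Second, away from those places a nearly optimal solution can be smoothed without losing feasibility. We borrow several standard devices: bases of maximal determinant [11], Whitney and Littlewood–Paley decompositions [17], and geometric meshes [9]. The first step is in the spirit of compensated compactness [13]. The quantities that steer the mesh resemble the max central path of [2].

We write $D=d/dt$ and $I(t,r)=[t-r,t+r]$, and $\langle u\rangle_{t,r}$ for the mean of $|u|$ over $I(t,r)$. The notation $X\lesssim X'$ means $X\le CX'$. Here $C$ may depend on the problem, on the order parameter $k$ introduced later, and on the order of any derivative being estimated.

Section 2 reformulates the problem and describes its local structure. Sections 3 and 4 contain the two main steps. Section 5 gives the algorithm and its error bound, and Sect. 6 gives the counterexample.

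## 2 A bounded reformulation and its local structure

**Assumption**

(A1) $B,f,g$ are $C^\infty$ on $[0,1]$, and $K$ is $C^\infty$ on $[0,1]^2$.

(A2) $K\ge0$ and $g\ge0$. Each entry of $B$ is either identically zero or positive on $[0,1]$, and no column of $B$ is zero.

(A3) One of the following holds.

- (a) $B$ is constant and $K(t,\tau)$ depends only on $t-\tau$.
- (b) The product of all minors of $B(t)$, of all sizes, has only simple zeros in $[0,1]$.

*Remark 1*

(1a) Under (A1) and (A2), Levinson's theorem [12] states that $(CLP)$ and $(DCLP)$ have bounded optimal solutions $x^*,w^*$ with equal values. After dividing $f$ and $g$ by a constant, we may assume $x^*,w^*\le\frac12$.

(1b) Condition (b) is open in the $C^1$ topology. It also holds after almost every constant shift of a given smooth $B$. Indeed, the product of the minors is a square-free polynomial in the entries, so its singular zeros have codimension at least two, and parametric transversality applies.

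(1c) An *operation* is a bit operation, or an evaluation of the data at a rational point to $O(\log(1/\varepsilon))$ bits. Finitely many constants depending on the problem and on $k$ are built into the algorithm.

Write the slacks of the two problems as

$$a(x)=g+\int_0^tK(t,\tau)x(\tau)d\tau-Bx,\qquad b(w)=B^\top w-\int_t^1K(\tau,t)^\top w(\tau)d\tau-f .$$

Put $n=2(p+q)$. For bounded measurable $(x,y)$ and $(w,z)$, we call the $\mathbb R^n$-valued functions

$$v=(x,\ \mathbf 1-x,\ a(x)+y,\ y),\qquad s=(b(w)+z,\ z,\ w,\ \mathbf 1-w)$$

a *primal point* and a *dual point*. They are *feasible* if they are nonnegative. Their values are $P(v)=\int(f\cdot x-\mathbf 1\cdot y)$ and $Q(s)=\int(g\cdot w+\mathbf 1\cdot z)$. Fubini's theorem gives

$$\int_0^1v\cdot s\,dt=Q(s)-P(v). \tag{1}$$

Let $V$ be the optimal value of $(CLP)$. By (1) and Remark (1a), $V=\max P=\min Q$ over feasible points.

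Reversing time turns dual points into primal points of a problem that again satisfies (A1) and (A3). Lemmas 2 and 4 and Theorem 2 do not use the signs of the data, so they also apply on the dual side.

Let $Y_0$ bound the entries of $|a(x)|$ and $|b(w)|$ for $0\le x,w\le\mathbf 1$, and put $Y=2Y_0+1$. The *central point* $v^c$, with $x=\frac12\mathbf 1$ and $y=(Y_0+1)\mathbf 1$, has all entries in $[\frac12,Y]$. For $G>0$ define

$$\mathcal P_G=\{v:0\le v\le Y,\ P(v)\ge V-G\},\qquad \mathcal D_G=\{s:0\le s\le Y,\ Q(s)\le V+G\}.$$

**Lemma 1** *Let $\lambda:[0,1]\to[0,\frac12]^n$ be measurable, with $\int\lambda\cdot s\le G$ for all $s\in\mathcal D_G$. Then some $v\in\mathcal P_G$ satisfies $v\ge\lambda$.*

*Proof* Split $\lambda$ into four blocks like $v$, and consider

$$\int\big[f\cdot x+w\cdot a(x)-\lambda^3\cdot w-\lambda^4\cdot(\mathbf 1-w)\big],\qquad \lambda^1\le x\le\mathbf 1-\lambda^2,\quad 0\le w\le\mathbf 1 .$$

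Its minimum over $w$ is $P(v)$ for $y=\max\{\lambda^4,\lambda^3-a(x)\}$, and this $v$ satisfies $\lambda\le v\le Y$. Its maximum over $x$ is $Q(s)-\int\lambda\cdot s$ for $z=\max\{0,-b(w)\}$.

If $Q(s)\le V+G$, the last quantity is at least $V-G$. If $Q(s)=V+e$ with $e>G$, mix $s$, with weight $G/e$, with an optimal dual point. This gives $\int\lambda\cdot s\le e$, so the same bound holds. Both boxes are weakly compact in $L^2$, and the minimax theorem [16] finishes the proof. □

Let $E$ consist of $0$, $1$ and, in case (b), the zeros of the minors. A *chart* is an interval $U=I(t_0,L/2)$ with $L=\operatorname{dist}(t_0,E)>0$. A function on $U$ is *tame* if its derivatives of each order $j\ge0$ are $\lesssim L^{-j}$. A kernel is tame if its derivatives of order $j$ are $\lesssim L^{-1-j}$.

The next lemma replaces the memory of the system by differential relations with bounded remainders.

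**Lemma 2** *There is an integer $m\ge0$ with the following property. Fix an integer $J>m$ and put $\Xi=L^{-J-m-2}$. On each chart there is a family of sets $\beta\subset\{1,\dots,n\}$, called bases. Each basis has operators, indexed by $i\le n$ and $l\in\beta$,*

$$F_{il}u=c_{il}\sum_{j=0}^{J+d_{il}}L^{j-J-d_{il}}D^j(\alpha_{ilj}u),\qquad \tilde F_{il}u=c_{il}\sum_{j=0}^{J+d_{il}}L^{j-J-d_{il}}\tilde\alpha_{ilj}D^ju .$$

*Here $0\le c_{il}\lesssim1/L$ and $|d_{il}|\le m$. The coefficients are tame, and both operators have the same top coefficient $\alpha_{il}$. For $i\in\beta$, both equal $D^J$ if $i=l$ and $0$ otherwise. Moreover:*

*(i) For any $r>0$ and positive weights $\lambda_1,\dots,\lambda_n$, some basis satisfies $c_{il}r^{-d_{il}}\lambda_l\le\lambda_i$ for all $i,l$.*

*(ii) A primal point with $|v|\lesssim1$ satisfies $|D^Jv_i-\sum_lF_{il}v_l|\lesssim\Xi$ in the interior of $U$.*

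*(iii) Let $\zeta=(\zeta_l)_{l\in\beta}$ be smooth and supported in the interior of $U$. Some change of $(x,y)$ changes each $v_i$ by $\sum_l\tilde F_{il}\zeta_l+O(\Xi\|\zeta\|_1)$, uniformly on $[0,1]$, and changes $P$ by $O(\Xi\|\zeta\|_1)$.*

*(iv) A dual point with $|s|\lesssim1$ satisfies $|\sum_i\tilde F_{il}^{\,*}s_i|\lesssim\Xi$ in the interior of $U$.*

*Derivatives are taken in the sense of distributions, and the constants may depend on $J$.*

*Proof* Regard functions on $U$ as distributions vanishing to the left of $U$, so that $D$ is invertible. Let $\mathcal K$ be the Volterra operator with kernel $K$, integrated from the left end of $U$. On $U$,

$$(x,a(x))=Mx+(\text{a function with bounded derivatives}),\qquad M=\begin{pmatrix}\mathrm{Id}\\ \mathcal K-B\end{pmatrix}.$$

We first define a family of $q$-element row sets $\beta_0$ for which $M_{\beta_0}$ is invertible, with numbers $c(\beta_0)>0$ and integers $d(\beta_0)$. Let $T=MM_{\beta_0}^{-1}$, and let $\beta_0'$ result from replacing $l\in\beta_0$ by $i\notin\beta_0$. If $\beta_0'$ belongs to the family, we shall have

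$$T_{il}=c_{il}D^{d_{il}}(\alpha_{il}+\mathcal V_{il}),\qquad c_{il}=\frac{c(\beta_0')}{c(\beta_0)},\quad d_{il}=d(\beta_0')-d(\beta_0), \tag{2}$$

where $\alpha_{il}$ is tame and $\mathcal V_{il}$ is a Volterra operator with tame kernel. Otherwise $T_{il}$ will be *flat*, meaning convolution with a smooth kernel that vanishes to infinite order at $0$. In that event we set $c_{il}=d_{il}=0$.

*Case (a).* The entries of $M$ commute, and each maximal minor is a constant plus a smooth convolution. Such an operator is either flat or equal to $D^d(\alpha+\mathcal V)$, with a constant $\alpha\ne0$ and a smooth convolution $\mathcal V$. In the second case it is invertible by means of the resolvent kernel. Take the sets whose minors are not flat, with $c(\beta_0)=1$ and $d(\beta_0)=d$. Cramer's rule gives the assertion.

*Case (b).* Write $M=M^0(t)+M^1$, where $M^1$ is the Volterra part. Take all row sets, with $d(\beta_0)=0$ and $c(\beta_0)=|\det M^0_{\beta_0}(t_0)|$. Up to sign, these determinants are $1$ and the minors of $B$. By (b), each has constant order of magnitude on $U$, and

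$$c(\beta_0)\gtrsim L,\qquad c(\beta_0)c(\beta_0')\gtrsim L .$$

Thus $c(\beta_0)(M^0_{\beta_0})^{-1}$ is tame. The kernel of $(M^0_{\beta_0})^{-1}M^1_{\beta_0}$ is therefore tame. So is its resolvent kernel, as one sees by rescaling $U$ to unit length. With $T^0=M^0(M^0_{\beta_0})^{-1}$ we have

$$T=T^0+(M^1-T^0M^1_{\beta_0})M_{\beta_0}^{-1}.$$

The entries of $T^0$ are ratios of minors. The kernel of the second term is $Lc(\beta_0)^{-2}$ times a tame kernel, and $Lc(\beta_0)^{-2}\lesssim c_{il}$. This proves (2).

We now pass from $(x,a)$ to $v$, forming $\beta$ from $\beta_0$ as follows:

- for $x_j\in\beta_0$, include one of $x_j$ and $1-x_j$;
- for $a_i\in\beta_0$, include both $a_i+y_i$ and $y_i$;
- for $a_i\notin\beta_0$, include one of $a_i+y_i$ and $y_i$.

The linear part of $v$ is then freely parametrized by its $\beta$-components. The parametrizing matrix, again called $T$, has entries $0$, $\pm1$, or $\pm$ entries of the former $T$.

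For (i), give $x_j$ the smaller of the weights of its two coordinates, and give $a_i$ the larger. Choose $\beta_0$ to maximize $c(\beta_0)r^{-d(\beta_0)}$ divided by the product of the weights in $\beta_0$. Whenever there is a choice in forming $\beta$, include the coordinate of smaller weight. Comparison with each $\beta_0'$ gives (i).

Differentiation and integration by parts in (2) give $D^JT_{il}=F_{il}+\mathcal V$ and $T_{il}D^J=\tilde F_{il}+\tilde{\mathcal V}$, where the Volterra remainders have kernels $\lesssim\Xi$. This also holds for flat entries. The first identity yields (ii).

For (iii), change $v$ on $U$ by $TD^J\zeta$, and leave $(x,y)$ unchanged elsewhere. The second identity gives the assertion on $U$. The change of $P$, and that of $v$ to the right of $U$, are integrals of the change of $(x,y)$ against smooth functions. Integration by parts bounds them by $O(\Xi\|\zeta\|_1)$.

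Finally, (1) and (iii) give $|\int\sum_is_i\tilde F_{il}\zeta_l|\lesssim\Xi\|\zeta_l\|_1$, which is (iv). □

## 3 Changes of the complementarity pattern

Fix an integer $k\ge13$. Let $N$ be a sufficiently large power of two, and put

$$A=k+6,\qquad \delta=N^{-k-4},\qquad N^{-k}\le G\le1 .$$

Choose $J$, independent of $N$, so that $N^{A+m+1-J}\le\delta^{m+5}$. On a chart with $L\ge\delta$ we then have

$$r^J\Xi+(r/L)^{J-A-m}\lesssim(r/L)\,\delta^3\qquad(r\le L/N). \tag{3}$$

Choose a set $Z_0$ of $O(N\log N)$ dyadic points, containing $0$ and $1$, with the following property. Each component of $[0,1]\setminus Z_0$ either is shorter than $\delta/10$, or has length at most $1/N$ times its distance from $E$. Such a set is obtained by grading geometrically towards $E$. The zeros in $E$ are simple, so they can be located accurately enough by bisection.

An *$r$-bump at $t$* is a smooth function supported in $I(t,r)$ whose $j$th derivative is $\lesssim r^{-1-j}$ for each $j\ge0$. An *$r$-wavelet* is an $r$-bump at $0$ whose moments of order less than $2J$ vanish. Equivalently, it is $r^{2J}D^{2J}\phi$ for an $r$-bump $\phi$ at $0$.

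Fix smooth functions $\varphi$ and $\Phi$ of integral 1, supported in $[-\frac12,\frac12]$. We require $\varphi\ge0$, with $\varphi>0$ on $[-\frac14,\frac14]$, and that the moments of $\Phi$ of orders $1,\dots,2J-1$ vanish. Write $\varphi_r=r^{-1}\varphi(\cdot/r)$, and define $\Phi_r$ likewise. The unit mass at $0$ is $\delta_0$.

**Lemma 3** *Let $v$ be a bounded $\mathbb R^n$-valued function, let $r\le R$, and let the points $t_\nu$ be spaced $R$ apart. There is a smooth nonnegative partition of unity $\chi_\nu$, with supports in $I(t_\nu,R)$, such that for $j\ge1$ and all $i$,*

$$|D^j\chi_\nu|\lesssim r^{-j}\frac rR,\qquad |D^j\chi_\nu(t)|\,\langle v_i\rangle_{t,r}\lesssim r^{-j}\frac rR\,\langle v_i\rangle_{t_\nu,2R}.$$

*Proof* Divide $[t_\nu,t_{\nu+1}]$ into $\lceil R/r\rceil$ equal cells. Their $r$-neighborhoods have bounded overlap. By Markov's inequality, at least half of these neighborhoods carry, for every $i$, only an $O(r/R)$ fraction of the integral of $|v_i|$ over their union. Let $\chi_{\nu+1}=1-\chi_\nu$ rise smoothly, by equal amounts, on the corresponding cells, and be constant on the other cells. □

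**Theorem 1** *There are a constant $C_1$ and a number $N_1=(\log N)^{O(1)}$ with the following property. Let $v,s$ be feasible points, bounded by $Y+2$, with $\int v\cdot s\le12G$. Then each component of $[0,1]\setminus Z_0$ contains at most $N_1$ disjoint closed intervals $I$ such that*

$$|I|\ge G\qquad\text{and}\qquad\max_i\int_Iv_i\int_Is_i>C_1G|I| . \tag{4}$$

*Proof* Components shorter than $G$ need no attention. For any other component, use the chart centered at its midpoint. Then $L\ge\delta$, and the component has length at most $L/N$. Put $\eta=(\log N)^{-3}$.

*Step 1: classifying times.* Each relation in Lemma 2(ii) or (iv) has the form $\sum_{j=0}^{J+m}D^jH_j=H$, with bounded $H_j$ and $|H|\lesssim\Xi$. Put

$$\xi_j=\sum_{j'>j}D^{j'-j-1}H_{j'}\qquad(0\le j<J+m).$$

Since $D\xi_0=H-H_0$ and $D\xi_j=\xi_{j-1}-H_j$, these functions are Lipschitz. For smooth $\phi$,

$$\int_{t_1}^{t_2}\Big[\sum_jH_j(-D)^j\phi-H\phi\Big]dt=-\Big[\sum_j\xi_j(-D)^j\phi\Big]_{t_1}^{t_2}. \tag{5}$$

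Define the size of a primal or a dual relation, respectively, by

$$\mathfrak m(t,r)=\delta+\langle v_i\rangle_{t,r}+\sum_lc_{il}r^{-d_{il}}\langle v_l\rangle_{t,r},\qquad \mathfrak m(t,r)=\delta+\sum_ic_{il}r^{-d_{il}}\langle s_i\rangle_{t,r}.$$

Apply (5) on a subinterval $[t,t+r]$ of the component. Take $\phi(\tau)$ equal to $(\tau-t)^j$ times a cutoff that is $1$ near $t$ and $0$ near $t+r$. With (3), this gives

$$|\xi_j(t)|\lesssim r^{j+1-J}\,\mathfrak m(t,r). \tag{6}$$

Only the values of $v,s$ on $[t,t+r]$ are used here. In particular, $|\xi_j|\le N^{O(1)}$ at the left endpoint of any interval satisfying (4).

Classify these left endpoints by rounding

$$\operatorname{sgn}(\xi_j)\log\big(1+|\xi_j|/\delta^{m+1}\big)$$

down to a multiple of $\eta/2$, for every $j$ and every relation of every basis. Let $N_1=(\log N)^{O(1)}$ bound the number of classes. Two endpoints $t_1<t_2$ in the same class satisfy

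$$|\xi_j(t_2)-\xi_j(t_1)|\le\eta\big(|\xi_j(t_1)|+\delta^{m+1}\big). \tag{7}$$

We show that this is impossible if $C_1$ is large.

*Step 2: making the pair periodic.* Put $\ell=t_2-t_1\ge G$. From now on, $v$ and $s$ denote the $\ell$-periodic extensions of their restrictions to $[t_1,t_2)$. Let $F^0_{il}=c_{il}\alpha_{il}(t_1)D^{J+d_{il}}$. For every $r$-bump $\phi$ at $t$ with $G\le r\le\ell$,

$$\Big|\Big(D^Jv_i-\sum_lF^0_{il}v_l\Big)(\phi)\Big|\lesssim\eta r^{-J}\mathfrak m(t,2r),\qquad\Big|\int\sum_is_iF^0_{il}\phi\Big|\lesssim\eta r^{-J}\mathfrak m(t,2r), \tag{8}$$

each with the size of its own relation.

To see this, sum (5) over the periods that meet the support of $\phi$. The boundary terms combine into differences $\xi_j(t_2)-\xi_j(t_1)$, which are controlled by (6) and (7). The term containing $H$ is controlled by (3). Dropping lower-order terms and freezing the top coefficients costs $O(\ell/L)\,r^{-J}\mathfrak m(t,2r)$, and $\ell/L\le1/N\le\eta$.

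*Step 3: testing the correlation.* Define

$$\Gamma(\tau)=\int_{t_1}^{t_2}v(t-\tau)\cdot s(t)\,dt\ge0,\qquad\gamma=\sup_{r\ge G}\frac1r\int_{-r}^r\Gamma<\infty .$$

We claim that every $r$-wavelet $\psi$ with $G\le r\le\ell$ satisfies

$$\Big|\int\psi\,\Gamma\Big|=\Big|\int_{t_1}^{t_2}(\psi*v)\cdot s\Big|\lesssim\sqrt\eta\,(\gamma+\delta). \tag{9}$$

Work on the circle $\mathbb R/\ell\mathbb Z$. If $r/\sqrt\eta\le\ell/4$, apply Lemma 3 with $\ell/R$ an integer and $R$ comparable to $r/\sqrt\eta$. Otherwise put $R=\ell$ and use the single function $\chi=1$. In both cases $R/r\lesssim\eta^{-1/2}$.

For each $\nu$, choose a basis by Lemma 2(i) for the scale $r$ and the weights $\lambda_i=\delta+\langle v_i\rangle_{t_\nu,4R}$. On the support of $\chi_\nu$ we have $\langle v_i\rangle_{t,2r}\lesssim\eta^{-1/2}\lambda_i$.

Write $\psi=r^{2J}D^{2J}\phi$ and $W=r^{2J}(D^J\phi)*v$. Then $D^JW=\psi*v$ and $|D^jW_l(t)|\lesssim r^{J-j}\langle v_l\rangle_{t,r}$. The first estimate in (8), followed by Leibniz's rule and Lemma 3, gives

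$$\chi_\nu\,\psi*v_i=\chi_\nu\sum_lF^0_{il}W_l+O(\sqrt\eta\,\lambda_i)=\sum_lF^0_{il}(\chi_\nu W_l)+O(\sqrt\eta\,\lambda_i).$$

The errors vanish outside the support of $\chi_\nu$.

The function $\chi_\nu W_l$ is $r^{J+1}\eta^{-1/2}\lambda_l$ times a sum of $O(R/r)$ $r$-bumps with bounded overlap. Apply the second estimate in (8) to each bump, and use $c_{il}r^{-d_{il}}\lambda_l\le\lambda_i$. We obtain

$$\Big|\int\chi_\nu(\psi*v)\cdot s\Big|\lesssim\sqrt\eta\,\Big(\delta R+\sum_i\lambda_i\int_{I(t_\nu,4R)}s_i\Big).$$

The sum over $\nu$ is $\lesssim\sqrt\eta\,(\delta+R^{-1}\int_{-8R}^{8R}\Gamma)$. This proves (9).

*Step 4: conclusion.* For $G\le r\le\ell$, choose $r''=2^jr$ in $(\ell/2,\ell]$ and write

$$\varphi_r=\varphi_r*(\delta_0-\Phi_r)+\sum_{r'=r,2r,\dots,r''/2}\varphi_r*(\Phi_{r'}-\Phi_{2r'})+\varphi_r*\Phi_{r''}.$$

All terms except the last are wavelets, at scales between $r$ and $\ell$. The periodization of the last term is $1/\ell$ plus the periodization of an $\ell$-wavelet. Indeed, take a periodic primitive of order $2J$ of its mean-zero part, and multiply it by a cutoff supported in $[-\ell,\ell]$ whose translates by $\ell\mathbb Z$ sum to 1.

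Let $\bar\Gamma$ be the mean of $\Gamma$ over a period. By (9),

$$\Big|\int\varphi_r\Gamma-\bar\Gamma\Big|\lesssim\sqrt\eta\,(\log N)(\gamma+\delta)\qquad(G\le r\le\ell). \tag{10}$$

Next, $|\Gamma(\tau)-\Gamma(0)|\lesssim|\tau|$. To check this, expand $v(t-\tau)\cdot s(t)$, with all functions extended periodically. The terms containing $y,z$ contribute a constant. The terms containing $B$ combine into $w(t)\cdot(B(t)-B(t-\tau))x(t-\tau)$. Each remaining term pairs a bounded function with a function of bounded variation on the circle.

Since $\Gamma(0)\le12G$, it follows that $\int\varphi_G\Gamma\lesssim G$. Also $\gamma\lesssim\bar\Gamma+\sup_{G\le r\le\ell}\int\varphi_r\Gamma$, because $\Gamma\ge0$. Hence (10) gives

$$\gamma\lesssim G+(\log N)^{-1/2}(\gamma+\delta),$$

so $\gamma\lesssim G$ for large $N$. The interval $I$ beginning at $t_1$ lies in $[t_1,t_2]$, and therefore

$$\int_Iv_i\int_Is_i\le\int_{-|I|}^{|I|}\Gamma\le\gamma|I| .$$

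This contradicts (4) for a suitable $C_1$. □

## 4 Piecewise polynomial approximate solutions

Let $Z\supset Z_0$ be a finite dyadic set. Put $\rho(t)=\operatorname{dist}(t,Z)$ and $\tilde\rho=c_0\rho$, where $c_0=10^{-4}/A$.

Take a Whitney partition of unity $\pi_\omega\ge0$, whose sum is 1 on $\{\rho\ge\delta/4\}$ and at most 1 elsewhere. The function $\pi_\omega$ is supported in $I(t_\omega,\rho_\omega)$, where $\rho_\omega=\tilde\rho(t_\omega)$ and $\rho(t_\omega)\ge\delta/5$. These intervals have bounded overlap, and $|D^j\pi_\omega|\lesssim\rho_\omega^{-j}$. Define the averaging operator

$$\mathcal A_hv=\sum_\omega\pi_\omega\,(\varphi_{h\rho_\omega}*v).$$

It preserves nonnegativity, but it does not map primal points to primal points. The next lemma corrects this. The essential feature is that the correction of each coordinate is bounded in terms of that same coordinate.

For a given $h$, call $v$ *$a$-smooth at $t$* if, for every $r\le h\tilde\rho(t)$, it is uniformly within $O((r/(h\tilde\rho(t)))^a+\delta^2)$ of a polynomial of degree less than $A$ on $I(t,r)$. A bounded function is $0$-smooth.

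**Lemma 4** *Let $h,\kappa$ be powers of two with $N^{-2k}\le h\le\kappa/N$ and $\kappa\le1$. For each primal point $v$ with $|v|\lesssim1$ there is a primal point $v'$ with*

$$|P(v')-P(v)|\lesssim\delta^2,\qquad\|v'\|_\infty\le\|v\|_\infty+o(1),$$

*such that the following hold wherever $\rho(t)\ge\delta/2$.*

*(i) $|v_i'-\mathcal A_hv_i|(t)\lesssim(\log N)(h/\kappa+\kappa)\langle v_i\rangle_{t,8\kappa\tilde\rho(t)}+\delta^2$.*

*(ii) If $\kappa=1$, then $|v_i'-\mathcal A_hv_i|(t)\lesssim h(\log N)\sup_{I(t,8\tilde\rho(t))}|v_i|+\delta^2$.*

*(iii) If $\kappa=1$, $0\le a\le A-2$, and $v$ is $a$-smooth throughout $I(t,10\tilde\rho(t))$, then $v'$ is $(a+1)$-smooth at $t$.*

*Proof* Fix $\omega$ and use the chart centered at $t_\omega$. It satisfies $L\ge N\rho(t_\omega)\ge\delta$. Put $\sigma=h\rho_\omega$ and $R=\kappa\rho_\omega$, and let $r$ run through $R,R/2,R/4,\dots$.

Convolve $\delta_0-\varphi_\sigma$ with $\delta_0=\Phi_R+\sum_r(\Phi_{r/2}-\Phi_r)$. The terms that contain $\varphi_\sigma$ and have $r\le\sigma$ telescope to a single $\sigma$-wavelet. Thus

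$$\delta_0-\varphi_\sigma=\frac\sigma R\Psi+\sum_r\min\{1,\sigma/r\}\,\psi_r, \tag{11}$$

where $\Psi$ is an $R$-bump and $\psi_r$ is an $r$-wavelet.

Fix $r$. Write $\psi_r=r^{2J}D^{2J}\phi$ and $W=r^{2J}(D^J\phi)*v$, and take $\chi_\nu$ from Lemma 3. For each $\nu$ with $\pi_\omega\chi_\nu\not\equiv0$, put

$$\mu_i=\sup_{t\in I(t_\nu,R)}\ \min_{\deg u<A}\langle v_i-u\rangle_{t,r},\qquad\lambda_i=\frac rR\min\{\langle v_i\rangle_{t_\nu,2R},\mu_i\}+\frac r{\rho_\omega}(\mu_i+\delta^3).$$

Choose a basis for these weights by Lemma 2(i), and let $\zeta_l=\pi_\omega\chi_\nu W_l$. We claim that

$$\Big|D^j\Big(\sum_l\tilde F_{il}\zeta_l-\pi_\omega\chi_\nu\,\psi_r*v_i\Big)\Big|\lesssim r^{-j}\lambda_i\qquad(0\le j\le A). \tag{12}$$

We compare both terms with $\pi_\omega\chi_\nu X_i$, where $X_i=\sum_lc_{il}\alpha_{il}D^{J+d_{il}}W_l$.

On the support of $\chi_\nu$ we have $|D^jW_l(t)|\lesssim r^{J-j}\min\{\langle v_l\rangle_{t,r},\mu_l\}$. Expand $\sum_l\tilde F_{il}\zeta_l-\pi_\omega\chi_\nu X_i$. Every term contains a derivative of $\chi_\nu$, a derivative of $\pi_\omega$, or a lower-order coefficient. By Lemma 3, its $j$th derivative is $\lesssim r^{-j}c_{il}r^{-d_{il}}\lambda_l\le r^{-j}\lambda_i$.

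Next, convolve Lemma 2(ii) with $r^{2J}D^J\phi$. This gives

$$\psi_r*v_i(t)-X_i(t)=\sum_l\int\mathcal G_{il}(t,\tau)v_l(\tau)\,d\tau+O(r^J\Xi),$$

where the $j$th derivative of the remainder is $O(r^{J-j}\Xi)$. The kernel $\mathcal G_{il}$ collects the lower-order terms and the term containing $\alpha_{il}(\tau)-\alpha_{il}(t)$. It is supported in $|t-\tau|\le r$, and

$$|\partial_t^j\mathcal G_{il}|\lesssim r^{-1-j}(r/L)\,c_{il}r^{-d_{il}}.$$

Split $v_l$ on $I(t,r)$ into its best polynomial $u$ and a remainder of mean size at most $\mu_l$. The remainder contributes $O(r^{-j}\lambda_i)$ to the $j$th derivative. The polynomial satisfies $|u|\lesssim1$ on $I(t,r)$. In its contribution, move all derivatives from $\phi$ onto $u$ and the tame coefficients. Fewer than $A$ of them can fall on $u$, so this contribution is $\lesssim r^{-j}c_{il}r^{-d_{il}}(r/L)^{J-A-m}$. Now (3) proves (12).

For all $\omega,r,\nu$, subtract from $v$ the change supplied by Lemma 2(iii), multiplied by $\min\{1,\sigma/r\}$. By (3), the errors in Lemma 2(iii) total $O(\delta^3)$. The errors in (12) are absolutely summable, with total $\lesssim(h/\kappa)\log N=o(1)$. The partial sums of (11), applied to $v$, converge boundedly almost everywhere. The limit is therefore a primal point $v'$ with the stated value and bound.

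On $\{\rho\ge\delta/4\}$, the difference $v'-\mathcal A_hv$ consists of the terms $\pi_\omega(\sigma/R)\Psi*v$, the weighted errors (12), and $O(\delta^3)$. Observe that

$$\sum_r\min\{1,\sigma/r\}\frac rR\lesssim\frac h\kappa\log N,\qquad\mu_i\lesssim\min\Big\{1,\ \frac Rr\langle v_i\rangle_{t_\nu,2R}\Big\}.$$

The first estimate gives (ii). Both together give (i), once we separate the $O(\log N)$ scales $r\ge\delta^2\rho_\omega$ from the rest.

Under the hypothesis of (iii), the $j$th derivative of the weighted error at scale $r$ is

$$\lesssim r^{-j}\big(\min\{1,(r/\sigma)^{a+1}\}+\delta^2r/\rho_\omega\big).$$

On an interval of radius $r'$, discard the errors with $r\le r'$. Replace the other errors, and the smooth terms, by Taylor polynomials of degree $A-1$. Since $0<a+1<A$, the resulting geometric sums are $O((r'/\sigma)^{a+1}+\delta^2)$. □

For an interval $I$ define

$$V_i(I)=\sup_{v\in\mathcal P_G}\int_Iv_i,\qquad S_i(I)=\sup_{s\in\mathcal D_G}\int_Is_i .$$

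We call $Z\supset Z_0$ a *$G$-skeleton* if $|Z|\le N^2$ and

$$V_i(I)\,S_i(I)\le NGr\qquad\text{for all }i\text{ and all }I=I(t,r)\text{ with }r\le\rho(t)/16. \tag{13}$$

The set $Z_0$ is a $1$-skeleton.

Let $\Omega=\{\rho\ge\delta\}$. The *mesh of $Z$* consists of the components of $[0,1]\setminus\Omega$, together with a division of $\Omega$ into cells with dyadic endpoints. Each of these cells has length at most $N^{-19}$ times its distance from $Z$. If $|Z|\le N^2$, then $N^{22}$ cells suffice.

For computation, replace the data by rational piecewise polynomial approximants on a uniform grid of spacing $1/N$. Interpolation of a fixed degree makes the error $O(\delta^2)$. Let $\mathcal S$ be the set of pairs $(x,y)$ that are polynomials of degree less than $A$ on each mesh cell, and for which the vector $v$ *computed from these approximants* lies in $[\delta,Y+1]^n$ at every time. The corresponding true points are feasible and bounded by $Y+2$. Define $\mathcal S'$ in the same way for the dual.

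**Theorem 2** *Let $Z$ be a $G$-skeleton and let $N^{-k}\le h\le N^{-13}$. For each $v\in\mathcal P_G$ there is a feasible point $\hat v$ with*

$$P(\hat v)\ge V-2G,\qquad\hat v_i(t)\gtrsim\langle v_i\rangle_{t,h\rho(t)}\quad(t\in\Omega,\ i\le n). \tag{14}$$

*If $h=N^{-13}$, then $\hat v$ can be taken in $\mathcal S$. The corresponding statement holds for dual points.*

*Proof* We first create slack. Write $I_t=I(t,\rho(t)/64)$ and put

$$\lambda_i(t)=\min\Big\{\frac12,\ \frac G{N^{5/2}S_i(I_t)}\Big\}\quad\text{if }\rho(t)\ge\delta/2,$$

with $\lambda_i(t)=0$ otherwise. The set $\{\rho\ge\delta/2\}$ is covered by $O(N^2\log N)$ intervals, each contained in $I_t$ for all of its points $t$. For $s\in\mathcal D_G$, each of them contributes at most $nGN^{-5/2}$ to $\int\lambda\cdot s$. Lemma 1 therefore gives $v^\circ\in\mathcal P_G$ with $v^\circ\ge\lambda$. Set $v^\flat=(v+v^\circ)/2$.

Fix $t\in\Omega$ and $i$. Let $I^*=I(t,\rho(t)/16)$ and

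$$\lambda_*=\tfrac12\min\{\tfrac12,\ G/(N^{5/2}S_i(I^*))\}.$$

For $\tau\in I_t$ we have $I_\tau\subset I^*$. Together with (13), this gives

$$v_i^\flat\ge\lambda_*\ \text{ on }I_t,\qquad\langle v_i^\flat\rangle_{t,\rho(t)/64}\le N^4\lambda_*,\qquad\lambda_*\ge\delta. \tag{15}$$

The constructions below do not depend on $t$ or $i$. By the choice of $c_0$, all windows needed to estimate them at $t$ lie in $I_t$.

Next we obtain a pointwise upper bound. Let $h_1$ be a power of two in $[32h/c_0,\,64h/c_0)$, and let $h_2=64N^{-6}$. Apply Lemma 4 to $v^\flat$ with parameters $(h_1,N^{-6})$ to get $v^1$, and with $(h_2,1)$ to get $v^2$. Put

$$v^3=(1-N^{-5})v^1+N^{-5}v^2 .$$

By Lemma 4(i) and (15),

$$|v_i^1-\mathcal A_{h_1}v^\flat_i|\lesssim N^{-6}(\log N)\,\mathcal A_{h_2}v_i^\flat+\delta^2,\qquad|v_i^2-\mathcal A_{h_2}v^\flat_i|\lesssim N^4(\log N)\lambda_* .$$

In $v^3$, the first error is absorbed by $N^{-5}\mathcal A_{h_2}v_i^\flat$, and the second contributes $o(\lambda_*)$. Hence, on the windows in question,

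$$\tfrac12\mathcal A_{h_1}v_i^\flat\le v_i^3\lesssim N^4\lambda_*/h_1 .$$

Now we gain smoothness. Starting from $v^3$, apply Lemma 4 a total of $A-1$ times with parameters $(h_3,1)$, where $h_3=N^{-5}h_1$. Call the result $\tilde v$. By (iii), it is $(A-1)$-smooth on $\Omega$ for the parameter $h_3$. By (ii),

$$\tilde v_i(t)=\mathcal A_{h_3}^{A-1}v_i^3(t)+O(N^{-1}\lambda_*\log N).$$

The first term averages $v_i^3$ over points within $h\rho(t)$ of $t$. At each such point, $\mathcal A_{h_1}v_i^\flat\gtrsim\langle v_i^\flat\rangle_{t,h\rho(t)}\ge\lambda_*$. Thus

$$\tilde v_i(t)\gtrsim\langle v_i^\flat\rangle_{t,h\rho(t)}\ge\tfrac12\langle v_i\rangle_{t,h\rho(t)}.$$

Moreover, $P(\tilde v)\ge V-G-O(\delta^2)$ and $\|\tilde v\|_\infty\le Y+o(1)$.

Finally, divide $\Omega$ into cells of length at most $N^{-6}h\rho$, using the mesh of $Z$ when $h=N^{-13}$. On each cell, replace the $(x,y)$-part of $\tilde v$ by polynomials of degree less than $A$, with error $O(N^{1-A}+\delta^2)=O(\delta)$. Outside $\Omega$, use the values of $(x,y)$ at the central point.

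The complement of $\Omega$ has measure at most $2\delta N^2$. So the value of the point, and its entries on $\Omega$, change by $O(\delta N^2)$. Outside $\Omega$ its entries lie in $[\frac14,Y+o(1)]$. Mix this point with $v^c$, giving $v^c$ the weight $\delta N^3\le G/N$. The mixture has entries in $[2\delta,Y+o(1)]$ and satisfies (14). □

## 5 Algorithm and error bound

The algorithm halves $G$ repeatedly, and uses the current mesh to find the next skeleton. Put $\sigma(t)=N^{-13}\rho(t)$. A *test window* is an interval $I(t',3r')\subset[0,1]\setminus Z_0$ such that $r'$ is a power of two, $t'\in r'\mathbb Z$, and $r'\ge\max\{G,\sigma(t')/4\}$. If $|Z|\le N^2$, there are at most $N^{16}$ test windows.

**Algorithm 1** Given $k$ and $N$, set $G=1$ and $Z=Z_0$.

Step 1: Form $\mathcal S$ and $\mathcal S'$ on the mesh of $Z$. Find $v^0\in\mathcal S$ maximizing $P$ and $s^0\in\mathcal S'$ minimizing $Q$, each to within $G/2$.

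Step 2: If $G=N^{-k}$, return $v^0,s^0$ and stop.

Step 3: For each test window $I'$ and each $i$, compute to within $\delta$, together with points attaining the computed values,

$$\hat V_i=\max\Big\{\int_{I'}v_i:v\in\mathcal S,\ P(v)\ge P(v^0)-3G\Big\},$$
$$\hat S_i=\max\Big\{\int_{I'}s_i:s\in\mathcal S',\ Q(s)\le Q(s^0)+3G\Big\}.$$

Mark $I'=I(t',3r')$ if $\hat V_i\hat S_i>N^{1/2}Gr'$ for some $i$.

Step 4: Let $Z'$ consist of $Z_0$ and the centers of the marked windows. Replace $(G,Z)$ by $(G/2,Z')$ and return to Step 1.

All computations use the approximated data. The resulting errors are $O(\delta^2)$ and are absorbed by the margins in the following proof.

**Lemma 5** *For large $N$, the set $Z$ is a $G$-skeleton at every stage. The returned points satisfy $P(v^0)\ge V-3N^{-k}$ and $Q(s^0)\le V+3N^{-k}$.*

*Proof* Assume that $Z$ is a $G$-skeleton. Theorem 2 shows that $v^0$ and $s^0$ are within $3G$ of optimal, and that all points admitted in Step 3 are within $6G$ of optimal. The points supplied by Theorem 2 for $h=N^{-13}$ are among those admitted.

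We first bound $|Z'|$. Fix $r'$, $i$, a component of $[0,1]\setminus Z_0$, and the residue of $t'/r'$ modulo 7. The corresponding windows are disjoint. Suppose $N_1+1$ of them are marked because of $i$. Average their primal maximizers, and average their dual maximizers. The resulting pair has gap at most $12G$, and on each of these windows

$$\int_{I'}v_i\int_{I'}s_i\gtrsim N^{1/2}(N_1+1)^{-2}Gr'.$$

For large $N$ this contradicts Theorem 1. Hence $|Z'|\le|Z_0|(\log N)^{O(1)}\le N^2$.

Now let $I=I(t,r)$ with $r\le\operatorname{dist}(t,Z')/16$. We show that

$$V_i(I)S_i(I)\lesssim N^{1/2}Gr . \tag{16}$$

Since $\mathcal P_G$ and $\mathcal D_G$ shrink with $G$, this makes $Z'$ a $G/2$-skeleton.

*Case 1: $r\le G$.* Then $V_i(I)S_i(I)\le4Y^2r^2\lesssim Gr$.

*Case 2: $G<r\le\sigma(t)/4$.* Here $I\subset\Omega$. Apply Theorem 2 to $v\in\mathcal P_G$ with $h=4r/\rho(t)$. On $I$ we have $2r\le h\rho\le8r$, so $\hat v_i\gtrsim r^{-1}\int_Iv_i$ there. For $s\in\mathcal D_G$, identity (1) gives

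$$3G\ge\int\hat v\cdot s\gtrsim r^{-1}\int_Iv_i\int_Is_i .$$

*Case 3: $r>\max\{G,\sigma(t)/4\}$.* Choose a power of two $r'\in[2r,4r)$, and $t'\in r'\mathbb Z$ with $|t-t'|\le r'/2$. The interval $I'=I(t',3r')$ lies in $I(t,14r)$ and so avoids $Z'$. Also $\sigma(t')\le3r'$. Thus $I'$ is an unmarked test window.

Suppose $\tau\in I$ and $\rho(\tau)\ge2\delta$. Then $I(\tau,\sigma(\tau)/2)\subset I'\cap\Omega$, and $\sigma$ varies on this interval by less than a factor of two. Integrating (14) with $h=N^{-13}$ and using Fubini's theorem, we get

$$\int_{I'}\hat v_i\gtrsim\int_{I\cap\{\rho\ge2\delta\}}v_i .$$

Hence $V_i(I)\lesssim\hat V_i+\delta N^2$, and likewise $S_i(I)\lesssim\hat S_i+\delta N^2$. Since $\hat V_i,\hat S_i\lesssim r$ and $\delta N^2\le G<r$, inequality (16) follows. □

It remains to remove the violations $y$ and $z$.

**Lemma 6** *From the output of Algorithm 1 one can construct rational piecewise polynomials $x',w'$ that satisfy the constraints of $(CLP)$ and $(DCLP)$ at every time and have duality gap $O(N^{-k/2})$.*

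*Proof* Let $(x,y)$ and $(w,z)$ be the output. Pair each with the opposite optimal point in (1). Since $x^*,w^*\le\frac12$, we find $\int\mathbf 1\cdot y\le\epsilon^2$ and $\int\mathbf 1\cdot z\le\epsilon^2$ for a rational $\epsilon$ comparable to $N^{-k/2}$. So the sets $\{\mathbf 1\cdot y>\epsilon\}$ and $\{\mathbf 1\cdot z>\epsilon\}$ have measure at most $\epsilon$.

Let $b_0>0$ be a rational lower bound for the positive entries of $B$, and let $\bar K$ bound the row and column sums of $K$. Put $u(t)=C\epsilon(1+t)^e$, with an integer $e\ge4\bar K/b_0$ and a large rational constant $C$. Then

$$b_0u(t)-\bar K\int_0^tu\ge\tfrac12b_0C\epsilon .$$

By root isolation, find a finite union $E_j$ of rational intervals inside $\{x_j\ge u,\ \mathbf 1\cdot y\le\epsilon\}$ that misses at most measure $\epsilon$ of this set. Put $x_j'=x_j-u$ on $E_j$ and $x_j'=0$ elsewhere. Then $0\le x'\le x$ and $\int_0^t(x_j-x_j')\le\int_0^tu+2\epsilon$.

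Consider row $i$ at time $t$. If $(Bx')_i=0$, the constraint holds by (A2). Otherwise $t\in E_j$ for some $j$ with $B_{ij}\ge b_0$, and

$$a_i(x')\ge-\epsilon+b_0u-\bar K\Big(\int_0^tu+2\epsilon\Big)\ge0 .$$

For the dual, cover $\{\mathbf 1\cdot z>\epsilon\}$ by a finite union $E'$ of rational intervals, of measure at most $2\epsilon$. Obtain $w'$ by adding $u(1-t)+(Y_0/b_0)1_{E'}(t)$ to every entry of $w$, with $Y_0$ taken rational. We have $b(w)\ge-\epsilon$ outside $E'$ and $b(w)\ge-Y_0$ on $E'$. Therefore

$$b(w')\ge-\epsilon+\tfrac12b_0C\epsilon-2\bar KY_0\epsilon/b_0\ge0 .$$

Both objective values are within $O(\epsilon)$ of $V$. □

**Theorem 3** *Suppose that (A1)–(A3) hold, and let $\theta>0$. There is an algorithm which, given $\varepsilon\in(0,1)$, uses $O(\varepsilon^{-\theta})$ operations and returns rational piecewise polynomials $x,w$ with the following properties.*

*(i) They satisfy the constraints of $(CLP)$ and $(DCLP)$ for all $t\in[0,1]$.*

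*(ii) $0\le\int_0^1g\cdot w-\int_0^1f\cdot x\le\varepsilon$.*

*The degrees and the implied constant depend only on the problem and on $\theta$.*

*Proof* Each optimization in Algorithm 1 has at most $N^{23}$ variables, namely the coefficients in a local coordinate on each cell. Its constraints say that finitely many univariate polynomials, depending affinely on these variables, are nonnegative on rational intervals. Root isolation therefore provides an exact polynomial-time separation oracle.

The feasible set lies in a ball of radius $N^{12}$. It also contains a known ball of radius $\gtrsim G$. In Step 1 this ball is centered at the central point. In Step 3 it is centered at a mixture of the central point with $v^0$ or $s^0$.

For such a convex body, the ellipsoid method optimizes a linear function in time polynomial in the dimension, the encoding length and the logarithm of the inverse accuracy [8]. Shrinking slightly towards the center of the inner ball makes its output exactly feasible.

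There are $O(\log N)$ stages, each with $O(N^{16})$ optimizations, and all mesh points have $O(\log N)$ bits. Thus, for large $N$, Algorithm 1 and Lemma 6 together take at most $N^c$ operations, with an *absolute* exponent $c$. The parameter $k$ affects only constant factors and the threshold for $N$.

The resulting gap is $O(N^{-k/2})$. Choose $k\ge\max\{13,2c/\theta\}$, and take $N$ of order $\varepsilon^{-2/k}$ with a sufficiently large constant. □

## 6 An example

Smooth data alone do not imply Theorem 3. The following problem has polynomial data and satisfies (A1) and (A2), but not (A3).

*Example 1* Let $p=q=3$, write $\tau=1-t$, and let $\mathrm i=\sqrt{-1}$. For $x=(x_1,x_2,x_3)$ define

$$u(t)=\frac1{20}+\int_0^t\Big[\big(x_1-\tfrac13\big)+\mathrm i\big(x_2-\tfrac13\big)\Big],\qquad e_1+\mathrm ie_2=\tau^2u'+(2\tau-\mathrm i)u .$$

The constraints are $x\ge0$ and

$$a_0:=1-x_1-x_2-x_3\ge0,\qquad a_j:=4a_0-2\int_0^ta_0-e_j\ge0\quad(j=1,2).$$

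They have the form required in $(CLP)$, with a positive polynomial $g$ and

$$B=\begin{pmatrix}1&1&1\\4+\tau^2&4&4\\4&4+\tau^2&4\end{pmatrix},\qquad K=\begin{pmatrix}0&0&0\\2t&1&2\\3&2t&2\end{pmatrix}.$$

We minimize $\int_0^1(a_0+a_1+a_2)$, which amounts to maximizing $\int f\cdot x$ for a polynomial $f$. The determinant of $B$ has a zero of order four at $t=1$.

**Theorem 4** *In Example 1, every feasible piecewise polynomial $x$ within $\varepsilon$ of the optimal value has at least $c\,\varepsilon^{-1/4}$ coefficients, for some constant $c>0$. This holds for every choice of breakpoints and degrees.*

*Proof* The function $u^*=\frac1{20}\tau^2\exp(\mathrm i(1/\tau-1))$ satisfies $e_1=e_2=0$ and $|(u^*)'|\le\sqrt5/20$. Together with $a_0=0$, it defines a positive $x$ with all slacks zero. So the minimum is $0$.

For a feasible $x$ with objective at most $\varepsilon$, we have $\|e_1+\mathrm ie_2\|_1\le12\varepsilon$. Since $(u/u^*)'=(e_1+\mathrm ie_2)/(\tau^2u^*)$,

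$$|u/u^*-1|\le240\,\varepsilon\,\tau^{-4}\le\tfrac12\qquad\text{for }\tau\ge(480\varepsilon)^{1/4}.$$

In this range, $\operatorname{Re}u$ has the sign of $u^*$ whenever $u^*$ is real. Hence $\operatorname{Re}u$ changes sign at least $(480\varepsilon)^{-1/4}/\pi-2$ times. A piece on which $x$ has degree $d$ accounts for at most $d+2$ of these changes. □

Thus no piecewise polynomial method has order greater than four on Example 1, and (A3) cannot simply be omitted from Theorem 3.
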